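# Separation and Interlocking on the $n$-Sphere with Conic, Convex and Star-shaped Bodies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether star-shaped rigid bodies on the $n$-sphere, $n\ge2$, can always be moved apart without collision, as they can in Euclidean space. They cannot: three bodies can interlock inside an arbitrarily small cap. For bodies of radius at most $D$ in a cap of fixed radius $r<\pi/2$, the kernel radius needed to exclude locking is $(\frac14+o(1))D^2\tan r$ as $D\to0$ when $n\ge3$. For $n=2$ we determine the constant within a factor of two. The upper bound comes from an explicit feedback that separates the bodies without communication. For convex bodies, however numerous and thin, a communication-free separating feedback exists if $r<\pi/4$ and does not exist if $r>\pi/4$. These results are applied to safe, almost global attitude stabilization.

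## I. Introduction

Many pointing problems involve extended regions of a sphere. A camera has a field of view, an antenna has a beam, and a vehicle on a spherical surface has a footprint. In each case a whole set moves by rotations and must avoid other sets.

Work on constrained stabilization on the $n$-sphere has concentrated on moving points and cones. In [1], a point is stabilized among conic constraints by stereographic projection. In [2], conic barrier functions keep several agents on a sphere apart. In [3], Sawant and Tayebi replace cones by star-shaped constraints, and in [4] they extend this design to second-order systems. The safety argument of [3] rests on one geometric fact: a point can always retreat from a star-shaped constraint by moving away from a kernel point [3, Lemma 1].

In Euclidean space this fact survives when the moving objects are themselves star-shaped. Dilate the whole arrangement, then shrink each body back about one of its kernel points. The resulting translations separate any number of bodies. This theorem goes back to de Bruijn [5] for convex bodies and Dawson [6] for star-shaped ones; see [7] for a recent account. Euclidean interlocking of such bodies therefore requires a restriction, such as a limited number of hands [8] or a fixed frame [9].

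The sphere has no dilations, and we know of no spherical counterpart of that theorem. In this paper we ask whether star-shaped sets on the sphere can interlock, and how much convexity prevents it. Our contributions are these:

1. *Convex bodies:* A communication-free law that increases the distance between any two disjoint convex bodies exists in caps of radius less than $\pi/4$. The constant is optimal for every $n\ge2$.
2. *Star-shaped bodies:* Three bodies can lock at arbitrarily small scales. For small bodies in a cap of radius less than $\pi/2$, we find the kernel radius at which locking stops, with the sharp leading constant for $n\ge3$.
3. *Constrained stabilization:* Two bodies of radius less than $\pi/2$ can always be safely and almost globally stabilized, and this radius is optimal. For $m\ge3$ bodies of small radius $D$ with $mD\le\pi/16$, the kernel radius that guarantees stabilizability has order $mD^3$.

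Two standard ideas come from rigidity theory: the duality between expansive motions and equilibrium stresses, as in [10], and the passage from first-order rigidity to rigidity, as in [11].

Sections II and III fix the notation and the problem. Sections IV and V treat convex and star-shaped bodies. Section VI deals with stabilization, and Section VII lists what remains open. Proofs are collected in the Appendix.

## II. Notations and Preliminaries

Throughout, $n\ge2$, $\mathbb S^n\subset\mathbb R^{n+1}$ is the unit sphere, and $P(x)=I-xx^\top$. The distance is $\theta(x,y)=\arccos x^\top y$, extended to sets by taking infima. The closed cap of center $c$ and radius $r$ is $\mathcal B(c,r)$. The shortest geodesic between non-antipodal points is $\mathcal G(x,y)$, and $\mathcal U^\circ$ is the interior of $\mathcal U$.

**Bodies:** As in [3], the kernel of $\mathcal U\subset\mathbb S^n$ is
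$$\sigma(\mathcal U)=\{g\in\mathcal U\mid -g\notin\mathcal U,\ \mathcal G(g,x)\subset\mathcal U\ \text{for all }x\in\mathcal U\}.$$
A *body* is a compact set whose kernel has nonempty interior. It is star-shaped and is the closure of its interior. It is *convex* if $\sigma(\mathcal U)=\mathcal U$, and *conic* if it is a cap. A *$(\rho,D)$-body* with center $g$ satisfies
$$\mathcal B(g,\rho)\subset\sigma(\mathcal U),\qquad \mathcal U\subset\mathcal B(g,D),\qquad \rho>0.$$
We call $\rho$ its kernel radius and $D$ its radius.

**Normals:** For $y\notin\mathcal U$, take a nearest point $x\in\mathcal U$ and the unit tangent $\nu$ at $x$ pointing to $y$. The closure of the set of all such pairs $(x,\nu)$ is denoted by $N(\mathcal U)$. Since $\mathcal G(x,p)\subset\mathcal U$ for each kernel point $p$,
$$\nu^\top p\le0\quad\text{for all }(x,\nu)\in N(\mathcal U),\ p\in\sigma(\mathcal U).\tag{1}$$
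In particular, $-\nu^\top g\ge\sin\rho$ for a $(\rho,D)$-body.

## III. Problem Formulation

Consider $m\ge2$ bodies occupying the sets $R_i\mathcal U_i$, where
$$\dot R_i=\Omega_iR_i,\qquad R_i\in\mathrm{SO}(n+1),\tag{2}$$
and the skew-symmetric matrices $\Omega_i$ are the inputs. Let $d_{ij}=\theta(R_i\mathcal U_i,R_j\mathcal U_j)$. The free space is
$$\mathcal M=\{(R_1,\dots,R_m)\mid d_{ij}>0\text{ for all }i\ne j\}.$$
By Danskin's theorem [12], the right derivative of a positive distance $d=d_{ij}$ is
$$\dot d=\min_\gamma\big(\gamma'(d)^\top\Omega_j\gamma(d)-\gamma'(0)^\top\Omega_i\gamma(0)\big),\tag{3}$$
where $\gamma$ ranges over the shortest unit-speed geodesics from body $i$ to body $j$.

A *separating law* for a class of bodies assigns an input $\Omega(\mathcal U)$ to each body in the class so that $\dot d>0$ for every disjoint pair. Thus each body uses its own shape and position, and nothing about the others.

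Bodies are *non-overlapping* if their interiors are pairwise disjoint. A non-overlapping family is *locked* if every non-overlapping configuration sufficiently close to $(I,\dots,I)$ has $R_1=\dots=R_m$. The next lemma shows that a locked family remains trapped when small gaps are opened.

**Lemma 1.** Let $\mathcal U_1,\dots,\mathcal U_m$ be a locked family of $(\rho,D)$-bodies with $D<\pi/2$. Given $\rho'\in(0,\rho)$ and $\varepsilon>0$, there are pairwise disjoint $(\rho',D)$-bodies $\mathcal U_i'\subset\mathcal U_i$ such that every path in their free space starting at $(I,\dots,I)$ satisfies $\max_i\|R_1^\top R_i-I\|<\varepsilon$.

*Proof:* See Appendix A.

Our objectives are to determine:

1. in which caps a separating law exists;
2. how large the kernels of a locked family can be;
3. when a target in $\mathcal M$ can be made almost globally asymptotically stable with $\mathcal M$ forward invariant.

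## IV. Separation of Convex Bodies

We replace the Euclidean dilation by the flow $\varphi_t$ of one of the vector fields
$$v_1(x)=-P(x)c,\qquad v_2(x)=-(c^\top x)P(x)c.$$
The first is the repulsive field of [3], and its flow preserves angles. The flow of the second preserves geodesics. An input $\Omega$ is *$v$-admissible* for $\mathcal U$ if
$$\nu^\top\big(v(x)-\Omega x\big)>0\quad\text{for all }(x,\nu)\in N(\mathcal U).\tag{4}$$

**Lemma 2.** Fix $v\in\{v_1,v_2\}$ and $r<\pi/2$.

1. If $R_i(0)=I$ and the smooth input $\Omega_i(t)$ is $v$-admissible for $R_i(t)\mathcal U_i$ on $[0,T]$, then $R_i(t)\mathcal U_i\subset\varphi_t(\mathcal U_i^\circ)$ for $0<t\le T$. Hence non-overlapping bodies with such inputs become disjoint immediately.
2. Two disjoint bodies in $\mathcal B(c,r)$ with $v$-admissible inputs satisfy $\dot d>d\cos r$ if $v=v_1$, and $\dot d>d\cos2r$ if $v=v_2$.

*Proof:* See Appendix B.

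The flow of $v_2$ stretches different directions at different rates, so a thin body might fail to fit inside its own image. Within distance $\pi/4$ of $c$, this never happens to a convex body. The reason is that its equilibrium stresses obey a Perron–Frobenius theorem.

**Lemma 3.** Every convex body in $\mathcal B(c,\pi/4)^\circ$ has a $v_2$-admissible input.

*Proof:* See Appendix C.

**Theorem 1.** For the class of convex bodies in $\mathcal B(c,r)$, the following hold.

1. If $r<\pi/4$, there is a separating law, smooth in the attitude of each body, under which $\dot d>d\cos2r$ for every disjoint pair. No family in the class is locked.
2. If $r>\pi/4$, there is no separating law, continuous or not.

*Proof:* See Appendix D.

## V. Separation of Star-shaped Bodies

For a $(\rho,D)$-body with $D<\pi/2$ and current center $g$, consider the feedback
$$\Omega=\mu\,(gc^\top-cg^\top),\qquad \mu=\frac{2}{\cos\rho+\cos D}.\tag{5}$$
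The center obeys $\dot g=-\mu P(g)c$, so (5) lifts the repulsive field of [3] to rotations.

**Theorem 2.** Let $0<r<\pi/2$. Consider the $(\rho,D)$-bodies in $\mathcal B(c,r)$ with $D<\pi/2$ and
$$2\sin\rho>(\cos\rho-\cos D)\tan r,\tag{6}$$
where $\rho$ and $D$ may vary from body to body. Then (5) is a separating law for this class, with $\dot d>d\cos r$, and no family in the class is locked. In particular, (6) holds if $\sin\rho\ge\frac14D^2\tan r$.

*Proof:* See Appendix E.

### A. Locking analysis

Condition (6) has no Euclidean counterpart, but it cannot be dropped. Put $\beta_2=\frac18$, and $\beta_n=\frac14$ for $n\ge3$.

**Theorem 3.** Let $0<\beta<\beta_n$ and $0<r_0<\pi/2$. There is $D_0=D_0(n,\beta,r_0)>0$ with the following property. If $m\ge3$, $0<\phi\le r_0$ and
$$D:=2\sin\phi\,\tan(\pi/m)\le D_0,$$
then $\mathcal B(c,\phi+2D)$ contains a locked family of $m$ congruent $(\rho,D)$-bodies with $\rho=\beta D^2\tan\phi$.

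*Proof:* See Appendix F.

**Remark 1.** The bodies sit at the vertices of a regular polygon and telescope into one another along its sides. In the plane, this assembly expands through similar polygons. On the sphere, the angles of a polygon determine its area, so expansion forces the joints to bend. Small kernels allow joints that are too tight to bend enough. $\square$

Let $\rho^*(D,r)$ be the supremum of the $\rho$ for which $\mathcal B(c,r)$ contains a locked family of $(\rho,D)$-bodies.

**Corollary 1.**

1. Every cap of positive radius contains three locked bodies.
2. For fixed $r\in(0,\pi/2)$, as $D\to0$,
$$(\beta_n-o(1))D^2\tan r\le\rho^*(D,r)\le(\tfrac14+o(1))D^2\tan r.$$
3. The supremum of the cap radii that admit a separating law is $\pi/2$ for conic bodies and $\pi/4$ for convex bodies. No cap of positive radius admits one for all bodies.

*Proof:* See Appendix G.

## VI. Application to Constrained Attitude Stabilization

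Call a target in $\mathcal M$ *safely stabilizable* if some smooth feedback for (2) keeps $\mathcal M$ forward invariant and makes the target almost globally asymptotically stable. The following is a version of the existence theorem of Koditschek and Rimon [13] that needs no boundary regularity.

**Lemma 4.** If $\mathcal M$ is connected, every target is safely stabilizable. Otherwise, for every target, a nonempty open set of initial conditions cannot approach it by any collision-free motion.

*Proof:* See Appendix H.

### A. One field of view and one constraint

Let $\mathcal U_1$ be a field of view and $\mathcal U_2$ a constraint, with centers $g_1$ and $g_2$. Holding $\mathcal U_2$ fixed does not change whether the free space is connected.

**Theorem 4.** Let $m=2$.

1. Suppose both bodies have radius less than $\pi/2$. Then the feedback $\Omega_1=g_1g_2^\top-g_2g_1^\top$, $\Omega_2=0$, evaluated at the current centers, keeps $\mathcal M$ forward invariant. Moreover, $\mathcal M$ is connected, so every target is safely stabilizable.
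2. For every $D\in(\pi/2,\pi)$, there are pairs consisting of a body of radius $D$ and an arbitrarily small cap for which $\mathcal M$ is disconnected.

*Proof:* See Appendix I.

### B. Several moving bodies

**Theorem 5.** Let $mD\le\pi/16$.

1. For any $m$ $(\rho,D)$-bodies, every target is safely stabilizable if all the bodies are convex, or if $\rho\ge2mD^3$.
2. There is $D_1=D_1(n)>0$ such that, whenever $m\ge3$ and $D\le D_1$, some family of $m$ $(mD^3/100,D)$-bodies has a disconnected free space.

*Proof:* See Appendix J.

**Remark 2.** The stabilizing feedback comes from Lemma 4, so it is not explicit and it uses the shapes of all the bodies. The negative statements apply to every controller, including time-varying and hybrid ones. $\square$

## VII. Conclusion

On the sphere, star-shapedness lets two bodies of radius less than $\pi/2$ retreat from each other, but it does not prevent three arbitrarily small bodies from locking. We found the kernel size that restores separability for small bodies, and the critical cap radius for separating laws of convex bodies.

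Two questions remain open. On $\mathbb S^2$, our bounds on the leading constant of $\rho^*$ are $1/8$ and $1/4$. Also, $\pi/4$ is sharp for separating laws, but we do not know whether convex bodies can lock in a cap of radius between $\pi/4$ and $\pi/2$.

## Appendix

### A. Proof of Lemma 1

Project $\mathcal U_i$ centrally onto the tangent space at its center. Geodesics become segments, and the kernel cap becomes a ball $B$ about the origin. For $0<q<1$, let $\mathcal U_i^q=q\,\mathcal U_i$ in this chart. Since $qx+(1-q)B\subset\mathcal U_i$ for $x\in\mathcal U_i$, we have $\mathcal U_i^q\subset\mathcal U_i^\circ$. The shrunken bodies are therefore disjoint. They are $(\rho',D)$-bodies for $q$ near $1$, and their interiors increase to $\mathcal U_i^\circ$.

Decrease $\varepsilon$ until the original bodies overlap at every point of the compact set
$$\{R_1=I,\ \max_i\|R_i-I\|=\varepsilon\}.$$
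Overlap is an open condition. By compactness, the shrunken bodies overlap on this whole set for some $q<1$ near $1$. A collision-free path, multiplied on the left by $R_1^\top$, cannot cross it. ∎

### B. Proof of Lemma 2

*1) Proof of Claim 1:* Drop the index $i$. The maps $R(t)^\top\varphi_t$ form the flow of
$$w(t,x)=R^\top\big(v(Rx)-\Omega Rx\big),$$
and $\nu^\top w>0$ on $N(\mathcal U)$. Fix $t>0$. The inverse map $\varphi_t^{-1}R(t)$ is obtained by following $\tilde w(s,\cdot)=-w(t-s,\cdot)$ for $0\le s\le t$.

We use Bony's invariance argument [14]. Let $y(s)$ be a trajectory of $\tilde w$ starting in $\mathcal U$, and let $\delta(s)=\theta(y(s),\mathcal U)$. When $\delta>0$, compare $\tilde w$ at $y$ with its value at a nearest point of $\mathcal U$. This bounds the right derivative of $\delta$ by $C\delta$. Gronwall's inequality gives $\delta\equiv0$.

For small skew-symmetric $\Xi$, the curve $e^{s\Xi}y(s)$ is a trajectory of a smooth field uniformly close to $\tilde w$. That field still points inward on the compact set $N(\mathcal U)$. Thus $e^{t\Xi}y(t)\in\mathcal U$ for all small $\Xi$, and so $y(t)\in\mathcal U^\circ$.

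*2) Proof of Claim 2:* Let $\gamma$ attain the minimum in (3). It lies in $\mathcal B(c,r)$, and $\gamma'(0)$ and $-\gamma'(d)$ are normals of the two bodies. By (4),
$$\dot d>\int_0^d\frac{d}{ds}\big(\gamma'^\top v(\gamma)\big)\,ds.$$
For $v_1$, the integrand is $c^\top\gamma\ge\cos r$. For $v_2$, it is
$$(c^\top\gamma)^2-(c^\top\gamma')^2\ge2(c^\top\gamma)^2-1\ge\cos2r.\qquad∎$$

### C. Proof of Lemma 3

Let $\mathcal C$ be the convex hull of the matrices $-x\nu^\top$ with $(x,\nu)\in N(\mathcal U)$. It is compact. For $\Sigma=-x\nu^\top$,
$$\nu^\top(v_2(x)-\Omega x)=c^\top\Sigma c+\operatorname{tr}(\Omega\Sigma).$$
The supremum of the right side over skew-symmetric $\Omega$ is infinite unless $\Sigma$ is symmetric. The minimax theorem gives
$$\sup_\Omega\min_{\Sigma\in\mathcal C}\big(c^\top\Sigma c+\operatorname{tr}(\Omega\Sigma)\big)=\min\{c^\top\Sigma c\mid\Sigma\in\mathcal C,\ \Sigma=\Sigma^\top\},$$
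with $\min\emptyset=\infty$. It suffices to prove $c^\top\Sigma c>0$ for each symmetric convex combination $\Sigma=-\sum_k\lambda_kx_k\nu_k^\top$.

The cone over $\mathcal U$ is closed, convex and pointed, with nonempty interior. By (1), the map
$$p\mapsto\Sigma p=\sum_k\lambda_k(-\nu_k^\top p)\,x_k$$
sends this cone into itself. It is nonzero at interior points.

A matrix preserving such a cone has an eigenvector in the cone whose eigenvalue is the spectral radius [15, Ch. 1, Thm. 3.2]. Since $\Sigma$ is symmetric, there is therefore $p\in\mathcal U$ with $\Sigma p=\|\Sigma\|p$, where $\|\Sigma\|>0$ is the operator norm.

Write $c=\cos\alpha\,p+\sin\alpha\,q$ with $q\perp p$ a unit vector and $0\le\alpha<\pi/4$. Then
$$c^\top\Sigma c=\|\Sigma\|\cos^2\alpha+(q^\top\Sigma q)\sin^2\alpha\ge\|\Sigma\|\cos2\alpha>0.\qquad∎$$

### D. Proof of Theorem 1

*1) Proof of Claim 1:* Fix a shape $\mathcal U$. Admissibility of $\Omega$ for $R\mathcal U$ is open in $R$ and convex in $\Omega$. Lemma 3 and a partition of unity give a smooth $v_2$-admissible input on the set of $R$ with $R\mathcal U\subset\mathcal B(c,\pi/4)^\circ$. Averaging over the rotational symmetries of $\mathcal U$ makes it a function of the set $R\mathcal U$. Both assertions now follow from Lemma 2.

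*2) Proof of Claim 2:* We may assume $r<\pi/2$. Take orthonormal vectors $c,a_1,a_2$, and use colatitude and longitude about $c$ on the $2$-sphere they span. Choose $\psi\in(\pi/4,r)$ and $\delta=2\pi/N$ with $N$ so large that $\tan\psi\cos\delta>1$. Let $p_j$ have colatitude $\psi$ and longitude $j\delta$.

Take $\phi\in(\pi/4,\psi)$ slightly larger than $\arctan(\tan\psi\cos\delta)$. The hyperplane $H$ normal to $-\sin\phi\,c+\cos\phi\,a_1$ separates $p_0$ from $p_{\pm1}$. The sine of the distance from $p_1$ to $H\cap\mathbb S^n$ is the small positive number
$$F(\phi,\psi)=\sin\phi\cos\psi-\cos\phi\sin\psi\cos\delta.$$

Let $\mathcal Q_j=\mathcal B(p_j,\varepsilon)$. Let $\mathcal T_0$ be the convex hull of the feet of $p_{\pm1}$ on $H\cap\mathbb S^n$ and the cap of radius $\varepsilon$ centered at colatitude $\phi+\varepsilon$ and longitude $0$. Let $\mathcal T_j$ be its rotation by $j\delta$. For small $\varepsilon$, these are convex bodies in $\mathcal B(c,r)$, and $\mathcal Q_0,\mathcal Q_1,\mathcal T_0$ are pairwise disjoint.

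Suppose a separating law exists. Let $\Gamma$ be the finite orthogonal group generated by the symmetries of the $N$-gon and the reflection in $\operatorname{span}(c,a_1,a_2)$. By (3), the average
$$\frac1{|\Gamma|}\sum_{Q\in\Gamma}Q^\top\Omega(Q\mathcal U)Q$$
is again a separating law. By symmetry, on our $2$-sphere it moves each $\mathcal Q_j$ along its meridian with a common outward speed $a$. It likewise moves each $\mathcal T_j$ with a common speed $b$.

The pair $\mathcal Q_0,\mathcal Q_1$ forces $a>0$. The nearest points of $\mathcal T_0$ and $\mathcal Q_0$ lie on their common meridian, so this pair forces $b<a$. The pair $\mathcal T_0,\mathcal Q_1$ forces $bF_\phi+aF_\psi>0$. However, $F_\phi>0$, and so
$$bF_\phi+aF_\psi<a(F_\phi+F_\psi)=a(1-\cos\delta)\cos(\phi+\psi)<0.$$
This is a contradiction. ∎

### E. Proof of Theorem 2

For $(x,\nu)\in N(\mathcal U)$ and the input (5),
$$\nu^\top(v_1(x)-\Omega x)=\mu\big[(c^\top x)(-\nu^\top g)+(g^\top x-\mu^{-1})\,\nu^\top c\big].$$
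Here $c^\top x\ge\cos r$, $|\nu^\top c|\le\sin r$ and $-\nu^\top g\ge\sin\rho$. Since $x$ is a boundary point, $\cos D\le g^\top x\le\cos\rho$. The bracket is therefore at least
$$\cos r\sin\rho-\tfrac12(\cos\rho-\cos D)\sin r>0.$$
So (5) is $v_1$-admissible. For a finite family, (6) persists when $r$ is slightly increased, and the inputs remain admissible for a short time. Lemma 2 gives the distance estimate and excludes locking. The last assertion follows from $\cos\rho-\cos D<D^2/2$. ∎

### F. Proof of Theorem 3

*1) Construction:* Let $c,a_1,\dots,a_n$ be an orthonormal basis. Longitude means the polar angle in the $(a_1,a_2)$-plane, and $Q$ is the rotation by $2\pi/m$ in that plane. Put $\lambda=D/2$ and
$$o=\cos\phi\,c+\sin\phi\,a_1,\qquad e_1=a_2,\qquad e_2=-\sin\phi\,c+\cos\phi\,a_1.$$
Put $e_j=a_j$ for $j\ge3$, and $E=\{o,e_1\}^\perp$. We use the chart
$$\chi(\xi)=\frac{o+\lambda\xi}{\|o+\lambda\xi\|},\qquad\xi=\sum_j\xi_je_j.$$
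It is $\lambda$-Lipschitz and maps segments to geodesics. The points $g_0=\chi(-e_1)$ and $g_1=\chi(e_1)$ have longitudes $\mp\pi/m$, and $g_1=Qg_0$. Let $g_i=Q^ig_0$, with indices modulo $m$.

Define $k>0$ by
$$\sin\rho=\frac{\lambda k}{\sqrt{(1+\lambda^2)(1+k^2)}}.$$
As $\lambda\to0$, uniformly for $\phi\le r_0$,
$$k=(1+o(1))\,4\beta\lambda\tan\phi.\tag{7}$$

A *contact* is a triple $(s,w,\zeta)$ with $s\in\mathbb R$, $w,\zeta\in E$, $\|w\|=1$ and $w\perp\zeta$. Its point and normal are
$$\xi=se_1+\zeta-ksw,\qquad\nu=w+ke_1.$$
The hyperplane $\nu^\perp$ contains $o$ and $\chi(\xi)$. By the choice of $k$, it has $\mathcal B(g_0,\rho)$ on its nonpositive side and $\mathcal B(g_1,\rho)$ on its nonnegative side.

Let $\mathcal F$ be the image under $\chi$ of the closed $(n-1)$-disc of radius $k$ about $\xi$ in $\{o,\nu\}^\perp$. The two *spikes* of the contact are the convex hulls of $\mathcal F\cup\mathcal B(g_0,\rho)$ and $\mathcal F\cup\mathcal B(g_1,\rho)$.

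For a finite set of contacts, let $J_0$ and $J_1$ be the unions of the spikes at $g_0$ and $g_1$. Define
$$\mathcal U_i=Q^iJ_0\cup Q^{i-1}J_1.$$
This is a union of convex sets containing $\mathcal B(g_i,\rho)$. For small $\lambda$, its kernel therefore contains that cap.

We now choose the contacts, using a parameter $h\in(0,1/4)$ to be fixed in Step 3.

For $n=2$, take the four contacts with $s\in\{-h,-(1-h)\}$, $w=\pm e_2$ and $\zeta=0$.

For $n\ge3$, take the two main contacts
$$(-(1-h),\,e_2,\,he_3),\qquad(1-h,\,-e_2,\,-he_3),$$
together with auxiliary contacts chosen as follows. Let $X=(u,b,A)$, where $u,b\in E$ and $A$ is skew-symmetric on $E$. Consider the linear functionals
$$\Lambda(X)=w^\top(u+sb+A\zeta)$$
of all contacts with $|s|<1/4$ and $0<\|\zeta\|<1/4$. Since $\dim E\ge2$, they have no common nonzero zero. They also change sign with $w$. By compactness of $\{\|X\|=1\}$, finitely many of them satisfy
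$$\min\Lambda(X)<-2\eta\|X\|\quad\text{for all }X\ne0,\tag{8}$$
for some $\eta>0$. Rotate each pair $(w,\zeta)$ slightly, preserving (8), so that the directions $\zeta/\|\zeta\|$ are distinct and differ from $\pm e_3$. These are the auxiliary contacts. Neither they nor $\eta$ depend on $h$.

*2) The bodies do not overlap:* In the chart, as $\lambda,k\to0$, the spikes of a contact converge to the segments from $\mp e_1$ to $se_1+\zeta$. These segments have length less than $2$. Hence $\mathcal U_i$ is a $(\rho,D)$-body for small $\lambda$.

We first show that $J_0\cap J_1$ lies in the union of the contact hyperplanes. For $n=2$ and $k<h$, the set $J_0$ lies on the nonpositive side of both hyperplanes, while each spike of $J_1$ lies on the nonnegative side of one. For $n\ge3$, two limiting segments issuing from $-e_1$ and $e_1$ are disjoint if they belong to different contacts, because their directions $\zeta/\|\zeta\|$ differ. The corresponding spikes are disjoint for small $\lambda$. The two spikes of a single contact are separated by its hyperplane.

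Next we compare the different joints $Q^i(J_0\cup J_1)$. In the chart, the open sector $\mathcal S$ of longitudes $(-\pi/m,\pi/m)$ is given by
$$|\xi_1|<1+\xi_2\cos\phi\tan(\pi/m).$$
It contains the convex region $|\xi_1|+2|\xi_2|<1$. This region contains every limiting segment except for its endpoint $\pm e_1$.

Let $\mathcal N_i=\mathcal B(g_i,h\lambda/2)$. In the chart, $\mathcal N_0$ and $\mathcal N_1$ converge to the balls of radius $h/2$ about $\mp e_1$. All contacts have $|s|\le1-h$. Hence, for small $\lambda$,
$$J_0\subset(\mathcal S\cup\mathcal N_0)\setminus\mathcal N_1,\qquad J_1\subset(\mathcal S\cup\mathcal N_1)\setminus\mathcal N_0.$$
Since $h\lambda/2<\arctan\lambda$, longitudes in $\mathcal N_i$ differ from that of $g_i$ by less than $\pi/m$. Thus the caps $\mathcal N_i$ are disjoint, and each meets only its two adjacent sectors. It follows that $\mathcal N_i$ meets no body other than $\mathcal U_i$.

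Outside these caps, different joints lie in different sectors. Distinct bodies therefore meet only within the sets $Q^i(J_0\cap J_1)$. These lie in finitely many hyperplanes, so the bodies do not overlap.

*3) First-order motions of a joint:* Let $\Omega$ be skew-symmetric and satisfy
$$\nu^\top\Omega\chi(\xi)\ge0\quad\text{at every contact.}\tag{9}$$
Write $\Omega o=\lambda(\tau e_1+u)$ with $u\in E$. Let $b$ be the $E$-component of $\Omega e_1$, and let $A$ be the compression of $\Omega$ to $E$. Then $\tau$ and $X=(u,b,A)$ determine $\Omega$. Expanding (9) gives
$$k\tau+w^\top\big(u+(1+k^2)sb+A\zeta\big)-k\,b^\top\zeta\ge0.\tag{10}$$

For $n=2$, this says $|u_2+(1+k^2)sb_2|\le k\tau$ for both values of $s$. Therefore $\tau\ge0$, with equality only if $\Omega=0$, and
$$b_2\le\frac{2}{1-2h}\,k\tau.$$

For $n\ge3$, (8) and (10) give $\eta\|X\|\le k\tau$ when $k$ is small. Again $\tau\ge0$, with equality only if $\Omega=0$. Adding (10) for the two main contacts gives
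$$(1+k^2)(1-h)\,b_2\le k\tau+h\,e_2^\top Ae_3\le(1+h/\eta)\,k\tau.$$

In both cases $b_2\le\kappa k\tau$, where $\kappa=\kappa(h)\to1/(4\beta_n)$ as $h\to0$. Fix $h$ so that $4\beta\kappa<1$, and define $\Phi(\Omega)=a_2^\top\Omega a_1$. Since $a_1=\sin\phi\,o+\cos\phi\,e_2$,
$$\Phi(\Omega)=\lambda\tau\sin\phi-b_2\cos\phi\ge\tau\cos\phi\,(\lambda\tan\phi-\kappa k).$$
By (7), the last factor is positive for small $\lambda$. Consequently,
$$\text{(9) implies }\Phi(\Omega)\ge0,\text{ with equality only if }\Omega=0.\tag{11}$$
All smallness requirements on $\lambda$ depend only on $n,\beta,r_0$. They define $D_0$.

*4) Closing the ring:* Suppose the family is not locked. Normalize $R_0=I$. After passing to a subsequence, there are non-overlapping configurations
$$R_i=I+t\Omega_i+o(t),\qquad t\to0^+,$$
with $\Omega_0=0$ and not all $\Omega_i$ zero.

Let $x$ be a contact point between $\mathcal U_i$ and $\mathcal U_{i+1}$, with normal $\nu$. Near $x$, the body $\mathcal U_i$ contains the whole negative side of $\nu^\perp$. If $\nu^\top(\Omega_{i+1}-\Omega_i)x<0$, then $R_i^\top R_{i+1}x\in\mathcal U_i^\circ$ for small $t$. Since $\mathcal U_{i+1}$ is the closure of its interior, the two bodies would overlap.

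Thus each matrix $Q^{-i}(\Omega_{i+1}-\Omega_i)Q^i$ satisfies (9). The functional $\Phi$ is invariant under conjugation by $Q$, and
$$\sum_{i=0}^{m-1}\Phi(\Omega_{i+1}-\Omega_i)=0.$$
By (11), all $\Omega_i$ equal $\Omega_0=0$. This is a contradiction. ∎

### G. Proof of Corollary 1

For Claim 1, take $m=3$ and $\phi\to0$ in Theorem 3.

For Claim 2, Theorem 2 gives the upper bound. For the lower bound, fix $\phi<r$ and $\beta<\beta_n$. Apply Theorem 3 with the least $m\ge3$ such that $2\sin\phi\tan(\pi/m)\le D$. The ratio of the two sides tends to $1$ as $D\to0$. Then let $\phi\to r$ and $\beta\to\beta_n$.

For Claim 3, the convex case is Theorem 1. Caps satisfy (6) with $\rho=D$ for every $r<\pi/2$. If $r>\pi/2$, place three small caps at equal spacings on a great circle orthogonal to $c$. The distances between their centers have the largest possible sum, $2\pi$, so they cannot all increase.

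For general bodies, apply Lemma 1 to a locked triple in the interior of the given cap. On the component of $\mathcal M$ containing $(I,I,I)$, the function $\min d_{ij}$ attains a maximum, since it vanishes on the boundary. We may take $R_1=I$ at the maximum. For small $\varepsilon$ the three bodies then lie in the cap, and a separating law would increase $\min d_{ij}$. ∎

### H. Proof of Lemma 4

The components of $\mathcal M$ are open, which proves the second statement.

Suppose $\mathcal M$ is connected. Exhaust it by compact connected smooth domains $W_j\subset W_{j+1}^\circ$, with $W_0$ a ball about the target. Every component of $W_{j+1}\setminus W_j^\circ$ meets $\partial W_j$. A compact cobordism with this property carries a Morse function that is constant on its two ends and has no critical point of index zero [16, Thm. 8.1].

Start with a quadratic function on $W_0$ and join these functions along collars. This gives a proper Morse function $\mathcal M\to[0,\infty)$ whose only local minimum is the target. Its negative gradient defines a smooth feedback for (2). Every trajectory stays in a compact sublevel set and converges to a critical point. The other critical points are countable, and their stable manifolds have measure zero. ∎

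### I. Proof of Theorem 4

*1) Proof of Claim 1:* Start from disjoint bodies $\mathcal U_1,\mathcal U_2$. If $g_1=-g_2$, nothing moves. Otherwise identify the plane of the centers with $\mathbb C$, so that $g_2=1$ and $g_1=e^{\mathrm i\alpha}$ with $0<\alpha<\pi$. The feedback applies the rotation $R_\phi$ of this plane, with $\phi$ increasing to $\pi-\alpha$.

Suppose $x\in R_\phi\mathcal U_1\cap\mathcal U_2$ for some $\phi\in(0,\pi-\alpha)$. By the radius assumption, $x$ has positive inner product with $g_2$ and with $R_\phi g_1$. Its component in the plane is therefore $\ell e^{\mathrm i\psi}$, with $\ell>0$ and $\alpha+\phi-\pi/2<\psi<\pi/2$. Then
$$R_\phi^\top x-x=2\ell\sin(\phi/2)\,e^{\mathrm i(\psi-\phi/2-\pi/2)}.$$
The argument lies in $(\alpha-\pi,0)$. Hence this vector equals $s_2g_2-s_1g_1$ with $s_1,s_2>0$. The nonzero vector $x+s_2g_2=R_\phi^\top x+s_1g_1$ normalizes to a point of
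$$\mathcal G(x,g_2)\cap\mathcal G(R_\phi^\top x,g_1)\subset\mathcal U_2\cap\mathcal U_1,$$
a contradiction.

Every free configuration is thus joined to one with antipodal centers. All such configurations are free, and they form a connected set because $\mathrm{SO}(n)$ and $\mathrm{SO}(n+1)$ are connected.

*2) Proof of Claim 2:* Choose unit vectors $g,p$ with $\pi/2<\theta(g,p)<D$. Let $x_\perp$ be the component of $x$ orthogonal to both. For small $\varepsilon>0$, put
$$\mathcal U_1=\{x\in\mathcal B(g,D)\mid\|x_\perp\|\ge\varepsilon\,p^\top x\}.$$
The inequality defines the union of the hemispheres $(w-\varepsilon p)^\top x\ge0$ over unit vectors $w\perp g,p$. Since $p^\top g<0$, they all contain a fixed neighborhood of $g$. The cap $\mathcal B(g,D)$ is also star-shaped about every point near $g$, because its complement is a convex open cap containing the antipode of that point. So $\mathcal U_1$ is a body of radius $D$.

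For $x$ near $p$,
$$\sin\theta(x,\mathcal U_1)=\frac{\varepsilon\,p^\top x-\|x_\perp\|}{\sqrt{1+\varepsilon^2}}.$$
The distance to $\mathcal U_1$ therefore has the strict local maximum $\arctan\varepsilon$ at $p$. A cap of slightly smaller radius centered at $p$ is disjoint from $\mathcal U_1$, and its center is confined near $p$. The same cap also fits at $-g$ when $\arctan\varepsilon<\pi-D$. ∎

### J. Proof of Theorem 5

*1) Proof of Claim 1:* Put $r=4mD\le\pi/4$. If $\rho\ge2mD^3$, then
$$\sin\rho\ge\frac4\pi mD^3\ge\frac14D^2\tan r,$$
so (6) holds.

On each component of $\mathcal M$, the function $f=\min d_{ij}$ attains a maximum. Suppose this maximum is at most $4D$. At a maximizer, join bodies $i$ and $j$ by an edge when $d_{ij}\le4D$. Their centers are then within $6D$.

Each component of this graph has a vertex within $m/2$ edges of all its other vertices. Its bodies lie within $(3m+1)D<r$ of the center of that vertex. Apply Theorem 1 or Theorem 2 to each graph component for a short time. Distances within a component increase, and the others stay above $4D$. This increases $f$, a contradiction.

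Every component of $\mathcal M$ thus contains a configuration whose centers are more than $4D$ apart. Given two such configurations, choose $m$ points on a great circle that are more than $4D$ from one another and from all $2m$ centers. They can be chosen successively, since the excluded arcs have total length at most $24mD<2\pi$.

From either configuration, move the bodies to these points one at a time. At each step, the closed caps of radius $2D$ about the stationary centers are disjoint, so their complement is connected. While the moving center stays in that complement, there is no collision. Finally, each body can turn freely about its center. Hence $\mathcal M$ is connected, and Lemma 4 applies.

*2) Proof of Claim 2:* Define $\phi\in(0,\pi/2)$ by $\sin\phi=\frac D2\cot(\pi/m)$. Since $\pi\le m\tan(\pi/m)\le3\sqrt3$,
$$\frac{mD}{6\sqrt3}\le\sin\phi\le\frac1{32}.$$
For small $D$, Theorem 3 with $\beta=1/9$ and $r_0=\pi/4$ gives a locked family with
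$$\rho\ge\frac{mD^3}{54\sqrt3}>\frac{mD^3}{100}.$$
Its consecutive centers are less than $D$ apart. Lemma 1 gives disjoint $(mD^3/100,D)$-bodies whose consecutive centers stay less than $2D$ apart during every collision-free motion. The same bodies can also be placed on a great circle with centers more than $4D$ apart. Their free space is therefore disconnected. ∎
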